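\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{A fixed point iteration for near-oracle prediction and computable recovery bounds with any sensing matrix, from polylogarithmically many snapshots of uncorrelated sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for efficient block-sparsity recovery usually require a condition on the sensing matrix that is either hard to verify or very restrictive. We remove this requirement in the multiple-snapshot model of array processing. An arbitrary known $m\times p$ matrix observes $n$ independent subgaussian snapshots of $k$ uncorrelated sources, in white noise of known variance $\sigma^2$. The positions and powers of the sources are arbitrary and unknown. Suppose $n$ exceeds a fixed polynomial in $1/\epsilon$, $\log p$ and the logarithm of a known bound on the signal-to-noise ratio. Then, with high probability, a polynomial-time fixed point iteration has prediction error at most $1+\epsilon$ times that of the Wiener filter that knows the positions and powers, plus $\epsilon\sigma^2$. It also yields a sparse estimate of the signal together with an error bound computable from the data. This bound is finite whenever every set of at most $(1+\epsilon)k+1$ columns is linearly independent. For correlated sources, the error and sparsity bounds are multiplied by the condition number of the source correlation matrix. For Gaussian data with polynomially bounded signal-to-noise ratio, $O(\gamma^{-2})$ snapshots already give prediction error $O(p^\gamma k\sigma^2)$, for any fixed $\gamma\in(0,1)$ and large $p$.

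\medskip\noindent\textbf{Keywords:} Block-sparsity recovery, multiple measurement vectors, fixed point theory, computable performance bounds
\end{abstract}

\section{Introduction}

Many sensing systems observe the same sparse scene repeatedly through the same device. The snapshots are
\begin{equation}\label{model}
 y_t=Ax_t+w_t,\qquad t=1,\dots,n,
\end{equation}
where $A$ is an $m\times p$ sensing matrix, $w_t$ is noise, and the vectors $x_t$ share a support of size at most $k$. The $p$ rows of $X=[x_1,\dots,x_n]$ form a $k$-block-sparse signal with block length $n$, measured by $A\otimes I_n$. This is how block-sparsity arises in sensor arrays \cite{MCW} and in multi-band sampling \cite{ME}. In such systems $A$ is dictated by physics, and its columns can be highly correlated.

Tang and Nehorai \cite{TN} sought recovery guarantees that apply to an arbitrary given matrix and can be computed. They bounded the error of block-$\ell_1$ minimization by a goodness measure $\omega$, and they estimated $\omega$ from below by fixed point iteration and semidefinite programming. Two obstacles limit this program. First, when $p\ge 2m$, verifiable conditions of this type stop at $k$ of order $\sqrt m$ \cite{JKNP}, while the restricted isometry and null space conditions that go further are intractable to check \cite{TP}. Second, block-$\ell_1$ minimization can fail for matrices on which exhaustive search succeeds. For a single snapshot, hardness results indicate that other efficient algorithms cannot close this gap for all matrices \cite{ZWJ,FKT,GVV}.

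We show that both obstacles can be avoided when the source amplitudes vary from one snapshot to the next without being strongly correlated with each other. We assume independent subgaussian snapshots, white noise of known variance $\sigma^2$, and a known bound $\Lambda$ on the signal-to-noise ratio. For uncorrelated sources, our contributions are as follows.

First, for \emph{every} $A$, every support and all source powers, about $\epsilon^{-5}\log\Lambda\,\log^2p$ snapshots suffice to estimate $AX$ in polynomial time within a factor $1+\epsilon$ of the oracle Wiener error, plus $\epsilon\sigma^2$ (Theorem~\ref{thm:pred}). The oracle error is at most $k\sigma^2$ per snapshot. For Gaussian data no estimator has a smaller expected error. The required number of snapshots does not otherwise depend on $k$ or $m$.

Second, we obtain an estimate of $X$ and a goodness measure $\hat\nu$, computable from the data, such that the squared error per snapshot is $O(\epsilon^{-3}k\sigma^2/\hat\nu^2)$ (Theorem~\ref{thm:rec}). The measure is at least the smallest singular value of $A$ over all sets of at most $(1+\epsilon)k+1$ columns, so it has no square-root limitation. Linear independence of the $k$ active columns is needed even when the support is known.

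Third, for Gaussian data and large $p$, a constant number of snapshots gives prediction error $O((p\Lambda)^\gamma k\sigma^2)$ for any fixed $\gamma>0$ (Theorem~\ref{thm:const}).

To our knowledge, earlier polynomial-time guarantees of this kind for arbitrary matrices and supports require $n\ge k$. This is the case for MUSIC, which needs $\rank X=k$ \cite{FB,DE}. Results for fewer snapshots or shorter blocks assume incoherence, restricted isometry, a restricted eigenvalue condition, or a random matrix \cite{GRSV,ER,LPGT,LBJ,BD,BDC}. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat prediction from one snapshot with an arbitrary matrix, but for a random support.

The fixed point equation that we use is not new. It is the stationarity condition of the Gaussian likelihood \cite{SN}, and it underlies sparse Bayesian learning \cite{Tip,WR}. Its good behavior for exactly orthogonal source sequences, which forces $n\ge k$, was studied by Wipf \cite{Wipf}. The difficulty with $n\ll k$ is that the sample covariance misses most of the signal subspace. It does, however, estimate any $p$ prescribed quadratic forms to small relative error. We show that polylogarithmically many rounds of such estimates reach an approximate fixed point. The proof combines Capon's minimum variance inequality \cite{Capon} with monotone multiplicative updates of the kind used in parallel packing and covering algorithms \cite{LN,Young}. Each round uses new samples, as in the golfing scheme \cite{Gross}.

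Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:bounds} states the performance bounds. Section~\ref{sec:fixed} develops the fixed point theory. Section~\ref{sec:comp} constructs the goodness measure, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Notations, Measurement Model, and Recovery Algorithm}\label{sec:model}

The scalar field $\F$ is $\mathbb R$ or $\mathbb C$, and $^*$ is the conjugate transpose. The matrix $A\in\F^{m\times p}$, $p\ge2$, has nonzero columns $a_1,\dots,a_p$. We write $A_U$ for the columns indexed by $U$, $A_U^+$ for the pseudoinverse, and $\ran A_U$ for the range. The Euclidean and spectral norms are $\|\cdot\|$, and $\sigma_{\min}(B)=\min_{\|z\|=1}\|Bz\|$. The block-$\ell_\infty$ norm $\|X\|_{\mathrm b\infty}$ is the largest Euclidean norm of a row of $X$. The letters $c,C$ denote positive absolute constants. Running times count arithmetic operations and standard matrix factorizations.

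The pairs $(x_t,w_t)$ in \eqref{model} are independent copies of a pair $(x,w)$. Put
\[
 \Gamma=\E xx^*,\qquad \Sigma=\sigma^2I+A\Gamma A^*,\qquad S=\{i:\Gamma_{ii}>0\},
\]
and let $k\ge1$ be an integer with $|S|\le k$. We make four assumptions.
\begin{enumerate}
\item[(A1)] $\E ww^*=\sigma^2I$ with $\sigma>0$ known, and $\E xw^*=0$.
\item[(A2)] Every linear form $f$ of $(x,w)$ with $\E|f|^2=1$ satisfies $\E\exp(|f|^2/L^2)\le2$.
\item[(A3)] There are a diagonal matrix $D\succeq0$ and a number $\kappa\ge1$ with $D\preceq\Gamma\preceq\kappa D$.
\item[(A4)] A number $\Lambda\ge\max\{3,\|\Sigma\|/\sigma^2\}$ is known.
\end{enumerate}
Uncorrelated sources have $D=\Gamma$ and $\kappa=1$, whatever their powers. In general one can take $\kappa$ to be the condition number of the correlation matrix of the active sources. Assumption (A2) holds with an absolute constant $L$ for centered Gaussian data. It also holds for fixed amplitudes with independent random signs in independent Gaussian noise. The algorithm is not given $k$, $\kappa$, $D$ or $\Gamma$.

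Our benchmark is the Wiener filter $(I-\sigma^2\Sigma^{-1})y_t$, which uses $\Gamma$. Its mean squared error for $Ax_t$ is $\sigma^2d$, where
\begin{equation}\label{d}
 d=\tr(\Sigma^{-1}A\Gamma A^*)\le\rank(A\Gamma A^*)\le k .
\end{equation}
By \emph{Gaussian data} we mean that $(x,w)$ is centered Gaussian, and circular if $\F=\mathbb C$. In that case the filter is the conditional mean of $Ax_t$ given all snapshots, so every estimator $\hat X$ has $\E\|A(\hat X-X)\|_F^2\ge n\sigma^2d$.

To describe the algorithm, divide the snapshots by $\sigma$, so that $\sigma=1$. A \emph{state} is a pair $(\lambda,v)$ with $\lambda\ge1$ and $v\in[0,\infty)^p$. We associate with it
\[
 M=\lambda I+\sum_iv_ia_ia_i^*,\qquad b_i(M)=a_i^*M^{-1}a_i,\qquad \ell_i=v_ib_i(M).
\]
Since $M\succeq v_ia_ia_i^*$, we have $\ell_i\le1$. For a batch $\mathcal B$ of snapshots, define
\[
 r_i=\frac{a_i^*M^{-1}\Sigma M^{-1}a_i}{b_i(M)},\qquad
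 \hat r_i=\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\frac{|a_i^*M^{-1}y_t|^2}{b_i(M)} .
\]
Thus $r_i$ is the true output power of the filter $M^{-1}a_i$ divided by the power that $M$ predicts, and $\hat r_i$ estimates it.

\medskip\noindent\textbf{The iteration.} The parameters are a step $\beta=1+\eta>1$, a threshold $\tau$, a seed size $\delta>0$, and integers $J_0,J_1,R$. Start from $\lambda=\beta^{J_0}$ and $v=0$. For $j=1,\dots,J_0+J_1$, perform the following \emph{phase}.
\begin{enumerate}
\item \emph{Shrink.} If $j\le J_0$, divide both $\lambda$ and $v$ by $\beta$. If $j>J_0$, so that $\lambda=1$, take a new batch, record the current state with the score $\hat g=\sum_i\ell_i(1-\hat r_i/\beta)$, and then divide $v$ by $\beta$.
\item \emph{Seed.} Add $\delta/(p\,b_i(M))$ to $v_i$, simultaneously for all $i$.
\item \emph{Grow.} Perform $R$ rounds. In each round take a new batch, and simultaneously multiply by $\beta$ all $v_i$ with $\hat r_i\ge\tau$.
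\end{enumerate}
Return a recorded state of least score, or the last state if $J_1=0$. The batches are disjoint and of the largest possible equal size. The \emph{standard parameters for accuracy} $\epsilon\in(0,1]$ are
\begin{equation}\label{par}
\begin{gathered}
 \eta=\epsilon/20,\qquad \tau=\beta^5,\qquad \delta=\eta^2,\\
 J_0=\lceil\log_\beta\Lambda\rceil,\qquad J_1=\lceil J_0/\eta\rceil,\qquad R=1+\lceil\log_\beta(p/\delta)\rceil .
\end{gathered}
\end{equation}

The returned state has $\lambda=1$ and defines the linear estimate
\begin{equation}\label{lin}
 \hat x=\diag(v)A^*M^{-1}y .
\end{equation}
To estimate all of $X$, we split the snapshots into two halves, run the iteration on each half, and apply the resulting estimate to the other half. Each step needs one $m\times m$ inversion and a few matrix products, so the running time is polynomial.

\section{Performance Bounds on the Recovery Errors}\label{sec:bounds}

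The main result imposes no condition on $A$ beyond the signal-to-noise bound (A4). It is proved in Appendix~\ref{pf:pred}.

\begin{theorem}\label{thm:pred}
Assume \textup{(A1)--(A4)}. Let $\epsilon\in(0,1]$, $\zeta\in(0,1/2)$, and
\begin{equation}\label{n}
 n\ \ge\ C\,L^4\,\epsilon^{-5}\,\log\Lambda\;\log^2\Big(\frac{p\log\Lambda}{\epsilon\zeta}\Big).
\end{equation}
With probability at least $1-\zeta$, the estimate $\hat X$ computed with the parameters \eqref{par} satisfies
\[
 \frac1n\|A(\hat X-X)\|_F^2\ \le\ (1+\epsilon)\,\kappa\,\sigma^2d+\epsilon\sigma^2 .
\]
\end{theorem}

Sparsity enters only through the inequality $d\le k$. The theorem therefore also covers scenes with many weak sources.

Bounds on $\hat X-X$ must depend on $A$, since $A$ may have dependent columns. We use the following two quantities.

\begin{definition}
For an integer $s\ge1$ and a set $U\subseteq\{1,\dots,p\}$, let
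\[
 \nu_s(A)=\min_{1\le|T|\le s}\sigma_{\min}(A_T),\qquad
 \nu(A;U)=\min_{1\le j\le p}\sigma_{\min}(A_{U\cup\{j\}}).
\]
\end{definition}

The first quantity governs the usual bounds for exhaustive search. Even deciding whether it vanishes is NP-hard \cite{TP}. It is at least the block $\ell_1$-constrained minimal singular value $\rho_s(A\otimes I_n)$ of \cite{TN}, because $s$-block-sparse vectors are feasible in the definition of $\rho_s$. The second quantity takes $p$ singular value decompositions, and $\nu(A;U)\ge\nu_{|U|+1}(A)$.

In Section~\ref{sec:comp} we convert the states obtained from the two halves into sets $U_1,U_2$. Let $\tilde X$ be the least squares estimate of each half on the set obtained from the other half, and let
\[
 \hat\nu=\min\{\nu(A;U_1),\nu(A;U_2)\}.
\]
The next theorem is proved in Appendix~\ref{pf:rec}.

\begin{theorem}\label{thm:rec}
Under the assumptions of Theorem~\ref{thm:pred}, with $C$ large enough, put $s=\lfloor(1+\epsilon)\kappa k\rfloor$ and $K=3000\,\epsilon^{-3}$. Then $\tilde X$ and $\hat\nu$ are computable in polynomial time, and the following hold together with probability at least $1-\zeta$.
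\begin{enumerate}
\item $|U_1|,|U_2|\le s$, and hence $\hat\nu\ge\nu_{s+1}(A)$.
\item With the convention $1/0=\infty$,
\[
 \frac1n\|A(\tilde X-X)\|_F^2\le2K\kappa k\sigma^2,\qquad
 \frac1n\|\tilde X-X\|_F^2\le\frac{2K\kappa k\sigma^2}{\hat\nu^2}.
\]
\item If $\hat\nu>0$ and $D_{ii}>K\sigma^2/\hat\nu^2$ for all $i\in S$, then $\|\tilde X-X\|_{\mathrm b\infty}\le\sqrt{2n}\,\sigma/\hat\nu$, and $S$ is exactly the set of rows of $\tilde X$ with norm greater than $2\sqrt n\,\sigma/\hat\nu$.
\end{enumerate}
\end{theorem}

Given an upper bound on $\kappa k$, statement 2 is a computable error bound that is valid for every matrix. Unlike the bounds of \cite{TN}, it is evaluated after the data are taken. Statement 1 shows that $\hat\nu$ is at least as large as the intractable worst-case measure.

In the noise-free case we obtain exact recovery. See Appendix~\ref{pf:exact}.

\begin{corollary}\label{cor:exact}
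Let $w=0$, let $\Gamma$ be diagonal with $S\neq\emptyset$, and assume \textup{(A2)}. Put $s=\lfloor(1+\epsilon)k\rfloor$, and suppose that numbers $\gamma_-,\gamma_+$ are known with
\[
 0<\gamma_-\le\nu_{s+1}(A)^2\min_{i\in S}\Gamma_{ii},\qquad \gamma_+\ge\|A\Gamma A^*\| .
\]
If \eqref{n} holds with $\Lambda=3+2K\gamma_+/\gamma_-$ and $C$ large enough, then a randomized polynomial-time algorithm recovers $X$ exactly with probability at least $1-\zeta$.
\end{corollary}

The conditioning of $A$ and the dynamic range of the sources enter only through $\log\Lambda$. The corollary also applies to any fixed $k$-sparse vector observed through $n$ independent random sign masks placed in front of $A$, since the masked vectors have a diagonal covariance.

Finally, large steps trade accuracy for fewer snapshots. The proof is in Appendix~\ref{pf:const}.

\begin{theorem}\label{thm:const}
Assume \textup{(A1), (A3), (A4)} and Gaussian data. Let $h\ge1$ be an integer with $(p\Lambda)^{1/h}\ge16\log(p\Lambda)$, and let $n\ge12h^2$. Then a polynomial-time estimate $\hat X$ satisfies, with probability at least $1-p^{-2}$,
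\[
 \frac1n\|A(\hat X-X)\|_F^2\le(p\Lambda)^{7/h}(\kappa d+1)\,\sigma^2 .
\]
\end{theorem}

\section{Fixed Point Theory for the Iteration}\label{sec:fixed}

From here on $\sigma=1$, unless stated otherwise.

\subsection{Properties of the fixed points}

Let $\Phi=\tr(M^{-1}A\Gamma A^*)$. For a state with $\lambda=1$, let $H=I-M^{-1}$, and let $\Risk=\E\|A(\hat x-x)\|^2$ be the error of \eqref{lin} on an independent snapshot. We call a state \emph{$\Theta$-admissible} if
\[
 b_i(M)\le\Theta\,b_i(\Sigma)\quad\text{for all }i,\qquad\text{where } b_i(\Sigma)=a_i^*\Sigma^{-1}a_i .
\]
The following properties are proved in Appendix~\ref{pf:static}. The first is Capon's inequality.

\begin{proposition}\label{pro:static}
\leavevmode
\begin{enumerate}
\item Every state satisfies $r_i\ge b_i(M)/b_i(\Sigma)$ for all $i$.
\item Every $\Theta$-admissible state satisfies $\Phi\le\Theta\kappa d$.
\item If $\lambda=1$, then $\Risk=\Phi+\sum_i\ell_i(1-r_i)$ and $\tr H^2\le\Risk\le\Phi+\tr H^2$.
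\end{enumerate}
\end{proposition}

Consider a fixed point of the map $v_i\mapsto v_ir_i$ with $\lambda=1$ and $r_i\le1$ for all $i$. It is $1$-admissible by property 1, and each term $\ell_i(1-r_i)$ vanishes. Hence $\Risk\le\kappa d$ at every such point, for every matrix. The task is to approach one in few rounds.

\subsection{Convergence in few rounds}

Within a phase, $M$ only increases after the shrinking step. An index that violates admissibility at the end has therefore violated it throughout, and its weight cannot keep growing because $\ell_i\le1$. This applies to all indices at once, which is why the number of rounds does not grow with $k$. The precise statement is proved in Appendix~\ref{pf:phase}.

\begin{proposition}\label{pro:phase}
Suppose a phase starts at a $\Theta$-admissible state and ends with $b_i(M)>\Theta b_i(\Sigma)$ for some $i$. Then $r_i>\Theta$ in every growth round of that phase. Moreover, the number $t$ of those rounds in which $v_i$ is increased satisfies $\beta^{t-1}<p/\delta$.
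\end{proposition}

Many inactive weights may grow as well. We control their total effect by the following modified negative log-likelihood, with a parameter $\theta\ge1$:
\[
 F=\theta\log\det(M/\lambda)+\tr(M^{-1}\Sigma)-m/\lambda .
\]
Its properties are proved in Appendix~\ref{pf:pot}.

\begin{proposition}\label{pro:pot}
Every state has $F\ge\Phi\ge0$, and the initial state has $F=\Phi$. The following bounds hold, with all quantities evaluated before the step.
\begin{enumerate}
\item Shrinking in a phase $j\le J_0$ increases $F$ by at most $\eta\Phi$.
\item Shrinking in a phase $j>J_0$ increases $F$ by at most $\eta\sum_i\ell_i(r_i-\theta/\beta)$.
\item Seeding increases $F$ by at most $\theta\delta$.
\item A growth round does not increase $F$ if $r_i\ge\beta\theta$ for every increased weight $v_i$.
\end{enumerate}
\end{proposition}

Call a run \emph{accurate} if $r_i/\beta\le\hat r_i\le\beta r_i$ for every $i$ and every batch. The three propositions combine into a deterministic statement, proved in Appendix~\ref{pf:conv}.

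\begin{proposition}\label{pro:conv}
An accurate run with the parameters \eqref{par} returns a $\beta^6$-admissible state with $\Risk\le\beta^8\kappa d+2\beta\eta$.
\end{proposition}

\section{Computation of the Goodness Measure}\label{sec:comp}

The returned vector $v$ is not sparse. However, $M$ has few large eigenvalues, so suitably scaled columns all lie near a subspace of low dimension. We replace this subspace by one spanned by columns, using a volume exchange argument as in rank-revealing factorizations \cite{GE}. Related bounds for Kolmogorov widths appear in \cite{Woj}. A proof is given in Appendix~\ref{pf:vol}.

\begin{lemma}\label{lem:vol}
Let $\bar a_1,\dots,\bar a_p$ lie within distance $\Delta$ of a subspace of dimension $r$, and let $q\ge r$ be an integer. In polynomial time one can find a set $U$ of at most $q$ linearly independent vectors among them such that, for all $j$,
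\[
 \dist(\bar a_j,\ran\bar A_U)^2\le2\Big(\frac{q+1}{q+1-r}\Big)^2\Delta^2 .
\]
\end{lemma}

Each of the sets $U_1,U_2$ in Theorem~\ref{thm:rec} is constructed from its half of the data as follows.
\begin{enumerate}
\item Run the iteration with the standard parameters for accuracy $\epsilon_1=\epsilon/10$.
\item Let $r$ be the number of eigenvalues of $M$ greater than $1/\epsilon_1$.
\item Apply Lemma~\ref{lem:vol} to $\bar a_i=a_i/\sqrt{b_i(M)}$ with $q=\lfloor(1+\epsilon_1)r\rfloor$.
\end{enumerate}

\section{Conclusions}\label{sec:concl}

For uncorrelated subgaussian sources in white noise, polylogarithmically many snapshots make near-oracle prediction computationally feasible with every sensing matrix. They also give a computable bound on the recovery error without a square-root restriction on the sparsity.

The results have several limits. They use the same matrix in all snapshots, so they do not cover a single observation through a general block matrix as in \cite{TN}. They hold with high probability over the amplitudes, and they weaken as $\kappa$ grows. Some such restriction is to be expected, since snapshots that are all multiples of one vector lead back to ordinary sparse regression. The factor $\log\Lambda$ can be as large as $k$ for exponentially ill-conditioned problems, and we do not know whether it can be removed. The constants and exponents have not been optimized, and we report no numerical experiments.

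\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{pro:static}}\label{pf:static}

1. By the Cauchy--Schwarz inequality,
\[
 b_i(M)^2=\big|\langle\Sigma^{1/2}M^{-1}a_i,\Sigma^{-1/2}a_i\rangle\big|^2\le r_i\,b_i(M)\,b_i(\Sigma).
\]

2. Using both inequalities in (A3),
\[
 \Phi\le\kappa\sum_iD_{ii}b_i(M)\le\kappa\Theta\sum_iD_{ii}b_i(\Sigma)
 =\kappa\Theta\tr(\Sigma^{-1}ADA^*)\le\kappa\Theta d .
\]

3. Write $\Sigma_0=A\Gamma A^*$. For $\lambda=1$ we have $A\hat x=Hy$, so $A(\hat x-x)=Hw-M^{-1}Ax$. By (A1),
\[
 \Risk=\tr H^2+\tr(M^{-2}\Sigma_0).
\]
The two inequalities follow from $0\preceq M^{-2}\preceq M^{-1}$. Since $\sum_iv_ia_ia_i^*=M-I$, we have $\sum_i\ell_i=\tr H$ and
\[
 \sum_i\ell_ir_i=\tr\big((M^{-1}-M^{-2})(I+\Sigma_0)\big)
 =\tr H-\tr H^2+\Phi-\tr(M^{-2}\Sigma_0).
\]
Subtracting gives $\sum_i\ell_i(1-r_i)=\Risk-\Phi$. \qed

\subsection{Proof of Proposition \ref{pro:phase}}\label{pf:phase}

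Let $M_0$, $M_1$ and $M_2$ be the matrices at the start of the phase, after shrinking, and at the end. The matrix $M$ in any growth round satisfies $M\preceq M_2$. Hence $b_i(M)\ge b_i(M_2)>\Theta b_i(\Sigma)$, and Proposition~\ref{pro:static} gives $r_i>\Theta$.

Both kinds of shrinking give $M_1\succeq M_0/\beta$. Therefore
\[
 b_i(M_1)\le\beta b_i(M_0)\le\beta\Theta b_i(\Sigma)<\beta b_i(M_2).
\]
After seeding, $v_i\ge\delta/(p\,b_i(M_1))$. At the end of the phase we thus have
\[
 1\ge v_ib_i(M_2)\ge\frac{\beta^t\delta\,b_i(M_2)}{p\,b_i(M_1)}>\frac{\beta^{t-1}\delta}{p},
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{pro:pot}}\label{pf:pot}

Put $u=\tr(I-\lambda M^{-1})\ge0$. Then
\begin{equation}\label{Fform}
 \tr(M^{-1}\Sigma)-m/\lambda=\Phi-u/\lambda .
\end{equation}
The inequality $\log z\ge1-1/z$ gives $\log\det(M/\lambda)\ge u$. Since $\theta,\lambda\ge1$, it follows that $F\ge\Phi$. Equality holds when $M=\lambda I$. Below, $M'$ is the matrix after the step, and $Z=M^{-1/2}\Sigma M^{-1/2}$.

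1. The matrix $M/\lambda$ does not change, and \eqref{Fform} is multiplied by $\beta$. The increase is $\eta(\Phi-u/\lambda)\le\eta\Phi$.

2. Here $M'=M^{1/2}(I-\frac\eta\beta H)M^{1/2}$ with $0\preceq H\preceq I$. We have
\[
 \log\det\big(I-\tfrac\eta\beta H\big)\le-\tfrac\eta\beta\tr H,\qquad
 \big(I-\tfrac\eta\beta H\big)^{-1}\preceq I+\eta H .
\]
The increase is therefore at most $-\theta\frac\eta\beta\tr H+\eta\tr(HZ)$. Now use $\tr H=\sum_i\ell_i$ and $\tr(HZ)=\sum_i\ell_ir_i$.

3. The trace term does not increase, and $\log\det M'-\log\det M\le\tr(M^{-1}(M'-M))=\delta$.

4. Let $P$ be the set of increased indices. Then $M'=M^{1/2}(I+Q)M^{1/2}$, where
\[
 Q=\eta M^{-1/2}\Big(\sum_{i\in P}v_ia_ia_i^*\Big)M^{-1/2},\qquad 0\preceq Q\preceq\eta I .
\]
We have $\log\det(I+Q)\le\tr Q$ and $(I+Q)^{-1}\preceq I-Q/\beta$. The increase is at most
\[
 \theta\tr Q-\tr(QZ)/\beta=\eta\sum_{i\in P}\ell_i(\theta-r_i/\beta),
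\]
which is nonpositive. \qed

\subsection{Proof of Proposition \ref{pro:conv}}\label{pf:conv}

Take $\Theta=\beta^6$ and $\theta=\beta^3$. The initial matrix $\beta^{J_0}I$ dominates $\Sigma$, so the initial state is $\Theta$-admissible. Suppose a phase starts at a $\Theta$-admissible state and ends with a violating index $i$. By Proposition~\ref{pro:phase} and accuracy, $\hat r_i>\beta^5=\tau$ in all $R$ growth rounds. The same proposition then gives $\beta^{R-1}<p/\delta$, contrary to \eqref{par}. By induction, every phase starts and ends at a $\Theta$-admissible state. At these states $\Phi\le\beta^6\kappa d$.

An increased weight has $r_i\ge\hat r_i/\beta\ge\beta^4=\beta\theta$, so growth rounds never increase $F$. Also $\eta J_0\ge J_0\log\beta\ge\log\Lambda\ge1$. By Proposition~\ref{pro:pot}, after the first $J_0$ phases,
\[
 F\le(1+\eta J_0)\beta^6\kappa d+J_0\theta\delta\le2\eta J_0\beta^6\kappa d+J_0\theta\delta .
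\]

At each recorded state, accuracy gives
\begin{equation}\label{score}
 \sum_i\ell_i(1-r_i)\ \le\ \hat g\ \le\ \beta^{-2}\sum_i\ell_i(\beta^2-r_i).
\end{equation}
Since $\theta/\beta=\beta^2$, the phase that starts at this state increases $F$ by at most $-\eta\beta^2\hat g+\theta\delta$. Sum over the last $J_1$ phases, and use $F\ge0$ and $J_0\le\eta J_1\le J_1$. This gives
\[
 \min\hat g\le\frac{2\eta J_0\beta^6\kappa d+2J_1\beta^3\eta^2}{\eta\beta^2J_1}
 \le2\eta\beta^4\kappa d+2\beta\eta .
\]
By Proposition~\ref{pro:static} and \eqref{score}, the returned state has
\[
 \Risk\le\Phi+\min\hat g\le(\beta^6+2\eta\beta^4)\kappa d+2\beta\eta .
\]
Finally, $\beta^6+2\eta\beta^4\le\beta^6(1+2\eta)\le\beta^8$. \qed

\subsection{Proof of Theorem \ref{thm:pred}}\label{pf:pred}

We use Bernstein's inequality in the following form \cite[Section 2.8]{Ver}. Let $W\ge0$ have $\E W=1$ and $\E e^{W/L^2}\le2$, which forces $L\ge1$. For $0<t\le1$, the average $\bar W$ of $N$ independent copies satisfies $\mathbb P(|\bar W-1|>t)\le2\exp(-cNt^2/L^4)$.

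Let $T$ be a fixed linear map and $W=\|T(x,w)\|^2$. If $\E W>0$, then $W/\E W$ is a convex combination of variables $|f|^2$, with each $f$ a linear form with $\E|f|^2=1$. By (A2) and convexity, Bernstein's inequality applies to it. Taking $t=\eta/2$ gives
\begin{equation}\label{conc}
 \mathbb P\big(\E W/\beta\le\bar W\le\beta\,\E W\big)\ge1-2\exp(-cN\eta^2/L^4).
\end{equation}
This is also true when $\E W=0$.

One run uses $N_{\rm b}=(J_0+J_1)R+J_1\le C\epsilon^{-3}\log\Lambda\,\log(p/\epsilon)$ batches. If the constant in \eqref{n} is large enough, each batch is so large that the failure probability in \eqref{conc} is at most $\zeta/(20pN_{\rm b})$. The state at which a batch is used depends only on earlier batches. Conditioning on those batches, we may apply \eqref{conc} to each $\hat r_i$. Hence both runs are accurate with probability at least $1-\zeta/10$.

Now condition on one half, and apply \eqref{conc} to $W=\|A(\hat x-x)\|^2$ on the other half. Do the same with the halves exchanged. By Proposition~\ref{pro:conv}, with total probability at least $1-\zeta$,
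\[
 \frac1n\|A(\hat X-X)\|_F^2\le\beta^9\kappa d+2\beta^2\eta .
\]
Since $\eta=\epsilon/20$, we have $\beta^9\le e^{9\epsilon/20}\le1+\epsilon$ and $2\beta^2\eta\le\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:vol}}\label{pf:vol}

If the vectors span a space of dimension at most $q$, take a basis among them. If $q=0$, take $U=\emptyset$. Otherwise let $G_U$ denote the Gram matrix of the vectors indexed by $U$. Select $q$ vectors greedily, each as far as possible from the span of its predecessors. The resulting $\det G_U$ is at least $(q!)^{-2}$ times its maximum over sets of size $q$ \cite{CM}. Then exchange one vector at a time, as long as an exchange more than doubles $\det G_U$. This stops after at most $2\log_2q!$ exchanges.

Let $\bar a_j$ have distance $\Delta_j>0$ from $\ran\bar A_U$, and put $G=G_{U\cup\{j\}}$. Each diagonal entry $(G^{-1})_{ii}$ is the Gram determinant with $i$ removed, divided by $\det G$. Thus $(G^{-1})_{jj}=\Delta_j^{-2}$, and the stopping rule gives
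\[
 \tr G^{-1}\le2(q+1)\Delta_j^{-2}.
\]

Project the vectors onto the given subspace and onto its orthogonal complement. This writes $G=G'+G''$, with both terms positive semidefinite, $\rank G'\le r$ and $\tr G''\le(q+1)\Delta^2$. Restricting $G$ to the kernel of $G'$ shows that its $q+1-r$ smallest eigenvalues have sum at most $(q+1)\Delta^2$. By the inequality between arithmetic and harmonic means,
\[
 \tr G^{-1}\ge\frac{(q+1-r)^2}{(q+1)\Delta^2}.
\]
Combining the two bounds proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:rec}}\label{pf:rec}

As in Appendix~\ref{pf:pred}, both runs are accurate with probability at least $1-\zeta/10$. Fix an accurate run, with returned matrix $M$ and selected set $U$. By Propositions~\ref{pro:static} and~\ref{pro:conv}, its state is $(1+\epsilon_1)$-admissible and
\[
 \tr H^2\le\Risk\le(1+\epsilon_1)\kappa d+\epsilon_1\le(1+2\epsilon_1)\kappa k .
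\]

1. Each of the $r$ large eigenvalues of $M$ gives an eigenvalue of $H$ greater than $1-\epsilon_1$. Since $\epsilon_1\le1/10$,
\[
 |U|\le(1+\epsilon_1)r\le\frac{(1+\epsilon_1)(1+2\epsilon_1)}{(1-\epsilon_1)^2}\,\kappa k\le(1+10\epsilon_1)\kappa k=(1+\epsilon)\kappa k .
\]

2. Let $E$ be the span of the corresponding $r$ eigenvectors. Then $1=\bar a_j^*M^{-1}\bar a_j\ge\epsilon_1\dist(\bar a_j,E)^2$, so Lemma~\ref{lem:vol} applies with $\Delta^2=1/\epsilon_1$. From $q+1\ge(1+\epsilon_1)r$ we get $(q+1)/(q+1-r)\le(1+\epsilon_1)/\epsilon_1$. Moreover $\Sigma\succeq D_{jj}a_ja_j^*$, so
\[
 D_{jj}b_j(M)\le(1+\epsilon_1)D_{jj}b_j(\Sigma)\le1+\epsilon_1 .
\]
Consequently, for every $j$,
\begin{equation}\label{dist}
 D_{jj}\dist(a_j,\ran A_U)^2\le2(1+\epsilon_1)^3\epsilon_1^{-3}\le K .
\end{equation}

Regard vectors indexed by $U$ as elements of $\F^p$, and let $e_j$ be the $j$th coordinate vector. For $j\notin U$ put $z_j=A_U^+a_j-e_j$. This vector is supported on $U\cup\{j\}$, so
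\begin{equation}\label{z}
 \dist(a_j,\ran A_U)=\|Az_j\|\ge\nu(A;U)\|z_j\|\ge\nu(A;U).
\end{equation}
On an independent snapshot, the least squares estimate $\tilde x=A_U^+y$ has error
\begin{equation}\label{ls}
 \tilde x-x=\sum_{j\in S\setminus U}x_jz_j+A_U^+w .
\end{equation}
By (A1), the bound $\Gamma\preceq\kappa D$, \eqref{dist}, \eqref{z} and $|U|\le2\kappa k$,
\begin{align*}
 \E\|A(\tilde x-x)\|^2&\le\kappa\sum_{j\in S\setminus U}D_{jj}\|Az_j\|^2+|U|\le(K+2)\kappa k,\\
 \E\|\tilde x-x\|^2&\le\kappa\sum_{j\in S\setminus U}D_{jj}\|z_j\|^2+\|A_U^+\|_F^2\le\frac{(K+2)\kappa k}{\nu(A;U)^2}.
\end{align*}
Conditionally on the run, apply \eqref{conc} on the other half to these two squared errors and to the $p$ variables $|(A_U^+w)_i|^2$. Do this for both runs. Apply \eqref{conc} also to the $p$ variables $|x_i|^2$ over all snapshots. These $3p+4$ events fail with total probability at most $\zeta/4$. Since $\beta(K+2)\le2K$, statement 2 follows.

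3. Under the stated condition, \eqref{dist} and \eqref{z} force $S\subseteq U$ for both runs. The error \eqref{ls} is then $A_U^+w$, and each of its coordinates has second moment at most $\nu(A;U)^{-2}$. On the events above, every row of $\tilde X-X$ therefore has norm at most $\sqrt{2n}/\hat\nu$. Every row of $X$ indexed by $S$ has squared norm at least $n\Gamma_{ii}/2>1500\,n/\hat\nu^2$, and the other rows vanish. The threshold $2\sqrt n/\hat\nu$ separates the two groups. \qed

\subsection{Proof of Corollary \ref{cor:exact}}\label{pf:exact}

Add independent Gaussian noise of variance $\sigma^2=\gamma_-/(2K)$ to the snapshots. Assumptions (A1)--(A4) then hold with $D=\Gamma$, $\kappa=1$, the stated $\Lambda$, and $L$ multiplied by an absolute constant. On the event of Theorem~\ref{thm:rec} we have $\hat\nu\ge\nu_{s+1}(A)>0$, so $\Gamma_{ii}\ge2K\sigma^2/\hat\nu^2$ for $i\in S$. Statement 3 of that theorem identifies $S$. Since $|S|\le s$, the matrix $A_S$ is injective, and applying $A_S^+$ to the original snapshots returns the nonzero rows of $X$. \qed

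\subsection{Proof of Theorem \ref{thm:const}}\label{pf:const}

Run the iteration on $6h^2$ snapshots from each half, with batches of size one and
\[
 \beta=(p\Lambda)^{1/h},\qquad\tau=\beta^2,\qquad\delta=1,\qquad J_0=h,\qquad J_1=0,\qquad R=6h .
\]
Then $\beta\ge16$, $h\le\log(p\Lambda)\le\sqrt{p\Lambda}$ and $2h\le\beta$. Given the past, $\hat r_i$ is distributed as $r_i|g|^2$, where $g$ is a standard Gaussian in $\F$.

Call a round a \emph{false alarm} for $i$ if $r_i<\beta$ and $\hat r_i\ge\beta^2$. Its conditional probability is at most $e^{-\beta/2}\le(p\Lambda)^{-8}$. A run therefore has a false alarm with probability at most $6p(p\Lambda)^{-7}$.

Call a round a \emph{miss} for $i$ if $r_i>\beta^4$ and $\hat r_i<\beta^2$. Its conditional probability is at most $\mathbb P(|g|<1/\beta)\le1/\beta$. A given index has at least $5h$ misses in a given phase with probability at most
\[
 2^{6h}\beta^{-5h}\le\beta^{-7h/2}=(p\Lambda)^{-7/2}.
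\]
This happens for some index and phase of a run with probability at most $p(p\Lambda)^{-3}$.

Exclude both events, and take $\Theta=\beta^4$ and $\theta=1$. The initial state is $\Theta$-admissible. If a phase first violated admissibility at an index $i$, then by Proposition~\ref{pro:phase} every round of that phase would either be a miss for $i$ or increase $v_i$. There would be at least $h+1$ increases, giving $\beta^h<p$, which is false. Hence $\Phi\le\beta^4\kappa d$ at the start of every phase. There are no false alarms, so Proposition~\ref{pro:pot} shows that the last state has
\[
 F\le(1+h\eta)\beta^4\kappa d+h\le h(\beta^5\kappa d+1).
\]
At that state $\lambda=1$, and by \eqref{Fform} and Proposition~\ref{pro:static},
\[
 F=-\log\det(I-H)-\tr H+\Phi\ge\tfrac12\tr H^2+\Phi\ge\tfrac12\Risk .
\]

Given the run, let $\bar W$ be the average squared prediction error on the other half. The ratio $\bar W/\Risk$ is a convex combination of variables distributed as $|g|^2$, so $\E\exp(\bar W/(4\Risk))\le\sqrt2$. Thus $\bar W>\beta\Risk$ with probability at most $\sqrt2e^{-\beta/4}\le\sqrt2(p\Lambda)^{-4}$. Outside all the excluded events,
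\[
 \frac1n\|A(\hat X-X)\|_F^2\le2h\beta(\beta^5\kappa d+1)\le\beta^7(\kappa d+1).
\]
Since $\Lambda\ge3$, the total failure probability for the two runs is at most
$2\big(6p(p\Lambda)^{-7}+p(p\Lambda)^{-3}+\sqrt2(p\Lambda)^{-4}\big)\le p^{-2}$. \qed

\end{document}
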